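# DIMENSION-FREE GUARANTEES FOR AUTOENCODER-BASED STYLE TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Autoencoders for style transfer are trained to reconstruct their input and to make the latent code independent of the style. For discrete content with distinct probabilities, these two properties are known to give correct conversion when they hold exactly. This paper studies the approximate case, for content that is a long sequence or a grid of tokens. We show that the known guarantee can break under exponentially small dependence, and we prove a stable one. For almost every content law with exponentially fading memory, every Lipschitz autoencoder with small reconstruction error and small dependence converts correctly, up to a fixed rearrangement of large pieces of the content. All errors are measured per token, and the bound does not depend on the number of tokens. The generator is an unknown bi-Lipschitz map. No paired data, auxiliary labels, bottleneck, locality or weight sharing is assumed. In contrast, the guarantee fails for every content law with finite memory, even at zero loss. Neither the Lipschitz condition nor the rearrangement can be removed.

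## 1 INTRODUCTION

Voice conversion and many other forms of controllable generation are learned without paired examples. A standard method trains an encoder to remove the style and a decoder to restore it. The loss compares the distributions of codes across styles, but it never compares two renderings of the same content. The basic theoretical question is why a small loss should force content to be preserved.

The obstruction is a map that changes the content while preserving its law. An encoder can apply such a map to one style and not to another at no cost. Continuous laws have many of these maps (Hyvärinen & Pajunen, 1999; Moriakov et al., 2020). Existing identifiability results exclude them through auxiliary labels (Shrestha & Fu, 2024), a sparse Jacobian together with a paired example (Shrestha et al., 2026), or exact preservation of a metric (Syrota et al., 2026).

Anonymous (2027) observes that discreteness offers another route. If all content values have different probabilities, then exact reconstruction and exact independence imply exact conversion. That work also bounds the error of imperfect models. The bound, however, assumes that two renderings of the same content receive nearby codes, which unpaired training does not measure. Frequencies alone cannot justify this assumption: a sequence of $n$ tokens has exponentially many values, and their probabilities are almost tied.

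We show that the assumption can be replaced by the statistical dependence that training does penalize, uniformly in $n$. The reason is that a Lipschitz map sends a small edit of the content to another small edit. If it also nearly preserves the law, the two edits must have matching likelihood ratios. For a generic law, these ratios retain information about the whole context of an edit, so the map must copy the context. Turning this into a proof requires extracting local structure from arbitrary real-valued networks that are only approximately invertible.

## 2 NOTATIONS

Tokens belong to $A=\mathbb Z/q\mathbb Z$, with $q\ge2$. Sites belong to the box $B=\{1,\dots,m\}^D$, and $n=m^D$. Sequences have $D=1$ and images have $D=2$. We identify $s\in\mathbb S=A^B$ with its one-hot encoding, so $\|s-s'\|^2$ is twice the number of differing sites. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_p$ is the $L^p$ norm under the content law, and $W_2$ is the Wasserstein distance.

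An *edit* $a$ is a finitely supported $A$-valued function of the sites, and $s\oplus a$ denotes sitewise addition. The edit $1_i$ adds one at site $i$. We write $\partial_iF(s)=F(s\oplus1_i)-F(s)$.

A *cube* of side $\ell$ is a translate of $\{1,\dots,\ell\}^D$. A *pattern* $w$ is a labeling of a cube by tokens, up to translation, and $|w|=\ell^D$. We put $Q_r=\{-r,\dots,r\}^D$ and measure distances between sites in the maximum norm.

A permutation $\pi$ of $B$ acts by $(\pi s)_{\pi(i)}=s_i$. A site $i$ is a *seam* of $\pi$ if $\pi(i+z)\ne\pi(i)+z$ for some unit coordinate vector $z$ with $i+z\in B$. For sequences, a permutation with $k$ seams reorders $k+1$ intact segments.

The letters $K$ and $\kappa$ denote positive constants that depend only on the content model, never on $m$. Their values may change between lines.

## 3 PROBLEM FORMULATION

We use the generative model of Anonymous (2027). The observation is $\mathbf X=f(\mathbf S,\mathbf C)$, where the content $\mathbf S$ is hidden, the style $\mathbf C$ is observed and independent of $\mathbf S$, and $f$ is unknown. The task is to turn $f(s,c)$ into $f(s,c')$.

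The content law is specified by a real weight $\theta(w)$ for every pattern:

$$\mu_m(s)\propto\exp H(s),\qquad H(s)=\sum_{\text{cubes }Q\subseteq B}\theta(s_Q).$$

The weights are also unknown. The law has *finite memory* if all sufficiently large patterns have weight zero.

## 4 LEARNING FRAMEWORK

A conditional autoencoder is a map $g(x,c)=d(e(x),c)$. Observations and codes lie in Euclidean spaces of arbitrary dimension. We call $g$ *$L$-Lipschitz* if, for each $c$, the encoder is $L$-Lipschitz on $f(\mathbb S,c)$ and $d(\cdot,c)$ is $L$-Lipschitz on the set of all codes. Write $T_c=e\circ f(\cdot,c)$, and fix a source style $c$ and a target style $c'$.

**Property 1 ($\epsilon$-reconstruction)** *For $b\in\{c,c'\}$, we have $\mathbb E\|d(T_b(\mathbf S),b)-f(\mathbf S,b)\|^2\le\epsilon n$.*

**Property 2 ($\delta$-independence)** *The code laws satisfy $W_2^2\big((T_c)_\#\mu_m,(T_{c'})_\#\mu_m\big)\le\delta n$.*

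Both properties depend only on the model and the unpaired data distributions.

**Definition 1 (Conversion error)** *For a permutation $\pi$ of the sites, let*

$$\operatorname{err}(\pi)=\frac1n\,\mathbb E\,\|g(f(\mathbf S,c),c')-f(\pi\mathbf S,c')\|^2 .$$

*The model is **$\alpha$-correct** if $\operatorname{err}(\pi)\le\alpha$ for some $\pi$ with at most $\alpha n$ seams.*

The permutation is the same for every input, and tokens may not be relabeled.

The next section establishes three results. **(1)** For almost every content law, Properties 1 and 2 make a Lipschitz model correct, uniformly in $n$. **(2)** This is false for every law with finite memory. **(3)** It is false for every law in our class if the Lipschitz condition or the permutation is dropped.

## 5 THEORETICAL ANALYSIS OF APPROXIMATE CONVERSION

### 5.1 Data Generation Assumptions

**Assumption 1 (Generator)** *For all $s,s'$ and every style $b$,*

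$$L^{-1}\|s-s'\|\le\|f(s,b)-f(s',b)\|\le L\|s-s'\|.$$

This is a quantitative form of injectivity in the content. Every coordinate of the observation may depend on every token.

**Assumption 2 (Fading memory)** *There are $K_0<\infty$ and $\gamma\in(0,1)$ with $|\theta(w)|\le K_0\gamma^{|w|}$ for all $w$. If $D\ge2$, we also require $\sum_{\ell\ge2}\ell^{2D}\max_{|w|=\ell^D}|\theta(w)|<1$.*

Changing one token then changes $H$ by at most $K$. Hence there is $\rho<1$ such that every token value, conditionally on any set of other tokens, has probability in $[1-\rho,\rho]$. We fix this $\rho$ throughout.

**Example 1 (Autoregressive content)** *Let $D=1$, and let $p$ be any positive next-token rule. Put $\theta(w)=\log p(w)$ for single tokens and*

$$\theta(w_1\cdots w_\ell)=\log p(w_\ell\mid w_1\cdots w_{\ell-1})-\log p(w_\ell\mid w_2\cdots w_{\ell-1}).$$

*The sum defining $H$ telescopes, so $\mu_m$ is the law generated by $p$. Assumption 2 says that the effect of a distant token decays exponentially. Positive Markov chains of any order have finite memory.*

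Our asymmetry condition concerns edits as well as whole configurations. Call a copy of $\mathbb Z^D$ a *sheet*. For a configuration $z$ on a disjoint union of sheets and an edit $a$, define

$$N(z,a)(w)=\sum_{Q}\big(\mathbf 1[(z\oplus a)_Q=w]-\mathbf 1[z_Q=w]\big),\qquad \Delta(z,a)=\sum_w\theta(w)N(z,a)(w),$$

where $Q$ ranges over the cubes meeting the support of $a$. Thus $N$ is the change in pattern counts and $\Delta$ is the log-likelihood ratio of the edit. A *tie at $z$* is a vector $N(z',a)$ such that $z'$ differs from $z$ at finitely many sites and $\Delta(z',a)=0$.

**Assumption 3 (Asymmetry)** *(i) For every $m$, the probabilities $\mu_m(s)$ are distinct. (ii) For every $k$ there is $M_k<\infty$ such that the ties at any configuration on $k$ sheets span a space of dimension at most $M_k$.*

Part (i) is the assumption of Anonymous (2027). Part (ii) allows only boundedly many independent coincidences among likelihood ratios. Both hold for almost every law, in the following sense.

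**Lemma 1 (Asymmetry is generic)** *Let $\theta_0$ satisfy Assumption 2, let $\sigma>0$, and let $\xi_w$ be independent and uniform on $[-1,1]$. Then $\theta(w)=\theta_0(w)+\sigma\gamma^{|w|}\xi_w$ satisfies Assumption 3 almost surely.*

The proof is in Appendix B. The perturbed weights retain Assumption 2 for every $\sigma$ if $D=1$, and for all small $\sigma$ if $D\ge2$. The exceptional null set concerns $\theta$ alone. The generator and the autoencoder may be chosen adversarially afterwards.

### 5.2 Sufficiency

We first show that locality need not be built into the architecture. A nearly discrete output with bounded total sensitivity is essentially determined by a few tokens.

**Lemma 2 (Emergent locality)** *Under Assumption 2, for all $\Lambda,\alpha>0$ there are $\beta>0$ and $R<\infty$ such that the following holds for every $m$. Suppose $F:\mathbb S\to[0,1]$ satisfies*

$$\sum_i\|\partial_iF\|_2^2\le\Lambda,\qquad \|\min(F,1-F)\|_2^2\le\beta .$$

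*Then $F$ is within $\alpha$ in $L^2$ of a $[0,1]$-valued function of the sites at distance at most $R$ from $\{i:\|\partial_iF\|_2^2>\beta\}$.*

This is a version of Friedgut's junta theorem, proved in Appendix C. The relevant tokens may lie anywhere in the box, so the lemma still allows very complicated recodings. The central step rules them out.

**Proposition 1 (Rigidity)** *Under Assumptions 2 and 3, for all $\Lambda,\alpha>0$ there is $\eta>0$ such that the following holds for every $m$. Let $U,V$ be jointly distributed, each with law $\mu_m$. Suppose $\Phi,\Psi:\mathbb S\to[0,1]^{B\times A}$ satisfy*

$$\mathbb E\|\partial_i\Phi(U)\|^2\le\Lambda,\qquad \mathbb E\|\partial_i\Psi(V)\|^2\le\Lambda\qquad\text{for all }i,\tag{1}$$

$$\mathbb E\|\Phi(U)-V\|^2+\mathbb E\|\Psi(V)-U\|^2\le\eta n.\tag{2}$$

*Then $\mathbb E\|V-\pi U\|^2\le\alpha n$ for some permutation $\pi$ with at most $\alpha n$ seams.*

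The proof is in Appendix D. A sequence of counterexamples would converge to an exact isomorphism between two families of infinite sheets. This isomorphism preserves finite edits and their likelihood ratios. Assumption 3 then forces it to copy each input sheet to an output sheet.

For an autoencoder, Property 2 supplies the pair $(U,V)$, and the two directions of conversion supply $\Phi$ and $\Psi$. The details are in Appendix E.

**Proposition 2 (Sufficiency)** *Let $\theta$ satisfy Assumptions 2 and 3. For all $L\ge1$ and $\alpha>0$ there is $t>0$, depending only on $\theta,L,\alpha$, with the following property. For every $m$ and every generator satisfying Assumption 1, each $L$-Lipschitz autoencoder with $\epsilon+\delta\le t$ is $\alpha$-correct.*

### 5.3 Necessity

All our counterexamples use the styles $c=0$, $c'=1$ and the generator $f(s,b)=(s,b\sqrt{2n})$. Given a bijection $\varphi$ of $\mathbb S$, set

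$$T_0=\varphi,\qquad T_1=\mathrm{id},\qquad d(z,0)=f(\varphi^{-1}(z),0),\qquad d(z,1)=f(z,1).\tag{3}$$

This model has $\epsilon=0$, $\delta=W_2^2(\varphi_\#\mu_m,\mu_m)/n$ and $\operatorname{err}(\pi)=\mathbb E\|\varphi(\mathbf S)-\pi\mathbf S\|^2/n$.

#### 5.3.1 Necessity of Unbounded Memory

**Proposition 3 (Finite memory)** *If $\theta$ has finite memory, then for all large $m$ there is a $\sqrt3$-Lipschitz autoencoder with $\epsilon=\delta=0$ and $\operatorname{err}(\pi)\ge\kappa$ for every $\pi$.*

**Proof 1** We use a marker construction in the style of Hedlund (1969). Suppose the weights vanish beyond side $R\ge1$. Pack $B$ with at least $\kappa n$ pairs of disjoint translates of $Q_R$, called tiles. In each pair, let $\varphi$ exchange the two central tokens if the two tiles agree at all other sites.

A cube of nonzero weight containing a center lies inside its tile, so $H\circ\varphi=H$. Also $\varphi$ is an involution, and changing one input token changes at most three output tokens. Thus (3) is $\sqrt3$-Lipschitz and has $\delta=0$.

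For a center $j$ and any site $i$, the event $\varphi(s)_j\ne s_i$ is nonempty and depends on at most $2|Q_R|+1$ tokens. Its probability is therefore at least $(1-\rho)^{2|Q_R|+1}$. Summing over the centers proves the claim. ∎

#### 5.3.2 Necessity of Smoothness and Reindexing

**Proposition 4** *Under Assumption 2, the following models exist for all large $m$.*

1. *An autoencoder with $\epsilon=0$, whose code laws are within $2\exp(-\kappa n)$ in total variation, with $\delta\le4\exp(-\kappa n)$, and with $\operatorname{err}(\pi)\ge\kappa$ for every $\pi$.*
2. *A $1$-Lipschitz autoencoder with $\epsilon=0$, $\delta\le K/\sqrt m$ and $\operatorname{err}(\mathrm{id})\ge2(1-\rho)$.*

The proof is in Appendix F. The first statement applies even when all probabilities are distinct. It shows that the exact conversion theorem, taken alone, does not survive exponentially small dependence.

### 5.4 When Small Loss Implies Correct Conversion

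The preceding results combine as follows.

**Theorem 1 (Dimension-free conversion)** *Let $\theta$ satisfy Assumption 2.*

1. *Suppose Assumption 3 holds, as it does almost surely after the perturbation of Lemma 1. For every $L\ge1$ there is a nondecreasing function $\omega=\omega_{\theta,L}$, with $\omega(t)\to0$ as $t\to0$, such that the following holds. For every $m$ and every generator satisfying Assumption 1, each $L$-Lipschitz autoencoder with Properties 1 and 2 admits a permutation $\pi$ with at most $\omega(\epsilon+\delta)\,n$ seams and*

$$\frac1n\,\mathbb E\,\|g(f(\mathbf S,c),c')-f(\pi\mathbf S,c')\|^2\le\omega(\epsilon+\delta).$$

2. *If $\theta$ has finite memory, no such function exists for any $L\ge\sqrt3$.*
3. *For every $\theta$, no such function exists if the Lipschitz condition on the autoencoder is removed, or if $\pi$ is required to be the identity.*

For part 1, let $\omega(t)$ be the supremum, over all instances with $\epsilon+\delta\le t$, of the least $\alpha$ for which the model is $\alpha$-correct. It is finite by (11) below, and tends to zero by Proposition 2. Parts 2 and 3 are Propositions 3 and 4.

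## 6 CONVERSION ERROR BOUND WITHOUT REINDEXING

Weak positional alignment removes the permutation. A model that beats guessing from context at every site must be almost perfect.

**Corollary 1** *In Theorem 1(1), let $\tilde{\mathbf S}$ be a content value whose rendering in style $c'$ is nearest to the converted output. If $\mathbb P(\tilde{\mathbf S}_j=\mathbf S_j)\ge\rho+\tau$ for all $j$, where $\tau>0$, then*

$$\operatorname{err}(\mathrm{id})\le(2+8L^4/\tau)\,\omega(\epsilon+\delta).$$

**Proof 2** Write $\omega=\omega(\epsilon+\delta)$. The triangle inequality and Assumption 1 give $\sum_j\mathbb P(\tilde{\mathbf S}_j\ne(\pi\mathbf S)_j)\le2L^2\omega n$. Two distinct sites agree with probability at most $\rho$, so each site moved by $\pi$ contributes at least $\tau$. Hence at most $2L^2\omega n/\tau$ sites move, and $\|f(\pi\mathbf S,c')-f(\mathbf S,c')\|^2\le4L^4\omega n/\tau$. The triangle inequality finishes the proof. ∎

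The theorem also tolerates observation noise. Suppose $\mathbb E\|\mathbf X-f(\mathbf S,\mathbf C)\|^2\le\zeta n$ within each style, and $e,d$ are $L$-Lipschitz on their whole spaces. Replacing clean inputs by noisy ones changes each of $\sqrt\epsilon$, $\sqrt\delta$ and $\sqrt{\operatorname{err}(\pi)}$ by at most $(L^2+1)\sqrt\zeta$.

## 7 REMARK ON THE TRAINING OBJECTIVE

Property 2 is much weaker than the independence sought by an adversarial penalty.

**Lemma 3** *Under Assumptions 1 and 2, suppose the code laws of an $L$-Lipschitz autoencoder have total variation distance at most $1-\exp(-\beta n)$. Then Property 2 holds with $\delta=KL^4\sqrt\beta$.*

**Proof 3** Normalize the common part of the two code laws to a probability measure $\lambda$. Its density with respect to either code law is at most $\exp(\beta n)$. Composing that density with $T_b$, for $b\in\{c,c'\}$, gives a content law $\lambda_b$ with $(T_b)_\#\lambda_b=\lambda$ and $\mathrm{KL}(\lambda_b\|\mu_m)\le\beta n$. Apply the transport inequality (6), the $L^2$-Lipschitz bound on $T_b$, and the triangle inequality. ∎

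Thus it suffices that the best discriminator between the two styles errs with probability at least $\frac12\exp(-\beta n)$, for a small fixed $\beta$. By Pinsker's inequality, small mutual information between code and style also suffices when both styles have probability bounded below.

## 8 RELATED WORK

**Autoencoder Guarantees** Shaham et al. (2022) study recovery of a hidden component from reconstruction and independence. Anonymous (2027) and Simai et al. (2026) prove exact conversion for asymmetric discrete laws. For imperfect models, the former assumes closeness of paired codes, and the latter bounds content recovery under the original style, using a Lipschitz left inverse of the generator. Qian et al. (2019) give an asymptotic result for Markov speech with a suitable bottleneck. Wang et al. (2025) show that disentanglement need not give editability, and obtain editability from paired views or linear subspace structure. Theorem 1 covers every low-loss Lipschitz model.

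**Unpaired Translation** Galanti et al. (2018) propose that low complexity selects the meaningful map between two domains. Theorem 1 proves a form of this principle, with the Lipschitz constant as the complexity. Unlike Shrestha & Fu (2024) and Shrestha et al. (2026), we use no side information. Syrota et al. (2026) prove generic identifiability among isometries of a fixed manifold. We work with discrete content, allow any fixed distortion, and obtain stability uniformly in the dimension.

**Unsupervised Sequence Learning** Goldwasser et al. (2023) obtain translation guarantees for random language models, in terms of the size of the translator class. Mariooryad et al. (2022) and Yang et al. (2026) analyze identifiability for channels acting on one token at a time. The former already point out that the source needs longer correlations than the decoder can model. Our models have no prescribed window.

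**Juntas and Symbolic Dynamics** Friedgut's theorem (1998) was applied to Lipschitz maps by Benjamini et al. (2016) and Austin (2016). Lemma 2 follows the semigroup method of Cordero-Erausquin & Ledoux (2012) and Bouyrie (2017). Related commutator estimates for dependent variables appear in Völlering (2013) and Koehler et al. (2023). The use of likelihood ratios as invariants of well-behaved codings goes back to Parry (1979), Krieger (1983) and Schmidt (1984). Those works concern exact codings that commute with the shift. Proposition 1 starts from approximate maps and derives compatibility with the shift.

## 9 CONCLUSION

For generic discrete content with fading memory, reconstruction, independence and smoothness together guarantee style transfer up to a fixed piecewise translation. The accuracy required per token does not become stricter as the content grows. The argument relies on dependence at every range: a cutoff in memory always leaves smooth recodings that no unpaired distribution comparison can detect.

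## A Mixing Properties of the Content

This appendix collects standard consequences of Assumption 2.

**Functional inequalities.** Let $\mathbb E_i$ and $\operatorname{Var}_i$ denote expectation and variance given all sites except $i$. For $\mu_m$ conditioned on arbitrary values at an arbitrary set of sites,

$$\operatorname{Ent}(F^2)\le K\sum_{i\text{ free}}\mathbb E\operatorname{Var}_iF.\tag{4}$$

For $D\ge2$, the Dobrushin matrix of each conditioned law is bounded by the symmetric matrix with off-diagonal entries $\sum_{Q\ni i,j}\max_{|w|=|Q|}|\theta(w)|$ (Georgii, 2011, Proposition 8.8). Its row sums, and hence its $\ell^2$ norm, are uniformly below one. When conditional probabilities are bounded below, this implies that entropy is at most $K$ times the sum of the expected one-site entropies (Marton, 2019; Götze et al., 2019, Theorem 4.2). The one-site log-Sobolev inequality then gives (4).

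For $D=1$ we give the usual argument. Under any conditioned law, take two configurations to the right of a site $x$ that agree on $(x,x+r]$, where $r\ge0$. The conditional laws they induce on the sites up to $x$ have density ratio within $\exp(\pm K\gamma^{r/2})$, because only intervals of length greater than $r$ distinguish them.

Let $E$ be an event of positive probability involving sites up to $x_0$. For $x\ge x_0$, put $u_x=\mathbb P(E\mid\mathbf S_{>x})/\mathbb P(E)$. The ratio bound has three consequences:

- We have $u_x\le K$.
- Changing sites beyond $x+r$ changes $u_x$ by at most $K\gamma^{r/2}$.
- Any two conditional laws of $(x,x+r]$ given the sites to its right can be coupled to agree with probability at least $\kappa$.

Since $u_{x+r}=\mathbb E[u_x\mid\mathbf S_{>x+r}]$, we get $\operatorname{osc}u_{x+r}\le(1-\kappa)\operatorname{osc}u_x+K\gamma^{r/2}$. Iterate this $r$ times. The two sides of a gap of length $r^2$ then have joint density within $1\pm K\exp(-\kappa r)$ relative to the product of their laws.

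Cesi (2001, Proposition 2.1) shows that two $\sigma$-fields with such a density within $1\pm\chi$, for small $\chi$, satisfy

$$\operatorname{Ent}(F^2)\le(1+O(\chi))\,\mathbb E\big[\operatorname{Ent}(F^2\mid\mathcal F_1)+\operatorname{Ent}(F^2\mid\mathcal F_2)\big].$$

Let $K_\ell$ be the best constant in (4) when the free sites lie in an interval of length $\ell$. It is finite because conditional probabilities are bounded below. For large $\ell$, take $r=\lfloor\ell^{1/4}\rfloor$ disjoint gaps of length $r^2$ in the middle third. Apply Cesi's inequality to each gap and average. Only the sites in the gap are counted twice, so

$$K_\ell\le(1+K\exp(-\kappa r))(1+1/r)K_{\lfloor2\ell/3\rfloor}.$$

Iteration gives $\sup_\ell K_\ell<\infty$, which proves (4).

We use three consequences of (4); see Guionnet & Zegarliński (2003). The first is the Poincaré inequality: for every set $I$ of sites,

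$$\|F-\mathbb E[F\mid\mathbf S_I]\|_2^2\le K\sum_{i\notin I}\|\partial_iF\|_2^2.\tag{5}$$

The second is hypercontractivity of the reversible semigroup $P_t=\exp(t\mathcal L)$, where $\mathcal L=\sum_i(\mathbb E_i-\mathrm{id})$. Namely, $\|P_tF\|_{p'}\le\|F\|_p$ whenever $p>1$ and $p'-1=\exp(\kappa t)(p-1)$.

For the third, Herbst's argument gives $\log\mathbb E\exp(t(F-\mathbb EF))\le Knt^2$ for $F$ that is $1$-Lipschitz in Hamming distance. By the duality of Bobkov & Götze (1999), every law $\lambda$ on $\mathbb S$ therefore satisfies

$$W_2^2(\lambda,\mu_m)\le K\sqrt{n\,\mathrm{KL}(\lambda\|\mu_m)}.\tag{6}$$

**Infinite volume.** A random configuration $U$ on a countable union of sheets is *Gibbs* if, for all Borel sets $E$ and edits $a$,

$$\mathbb P(U\in E\oplus a)=\mathbb E\big[\mathbf 1_E(U)\exp\Delta(U,a)\big].\tag{7}$$

On one sheet the Gibbs law is unique, by the one-dimensional uniqueness theorem or by Dobrushin's theorem (Georgii, 2011, Chapter 8). By compactness, conditional expectations of local functions in growing boxes then converge uniformly in the boundary condition. The conditional laws factor across sheets, so uniqueness also holds on countably many sheets. A Gibbs configuration has the following properties.

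- **(G1)** Edits preserve null sets. This follows from (7).
- **(G2)** An event invariant under all edits has probability zero or one. Indeed, conditioning on it preserves (7), and the Gibbs law is unique.
- **(G3)** Given the sites outside a cube $Q$, each pattern on $Q$ has probability at most $\rho^{|Q|}$.
- **(G4)** For distinct cubes $Q,Q'$ of equal size and a fixed edit $a$, we have $\mathbb P((U\oplus a)_{Q'}=U_Q)\le\rho^{|Q|}$.

For (G4), reveal $Q\cup Q'$ sheet by sheet in lexicographic order. Each site of the later cube must take a value prescribed by an earlier site.

## B Proof of Lemma 1

**Proof 4** For distinct $s,s'\in A^B$, the variable $\xi_s$ occurs in $H(s)$ and not in $H(s')$. Hence $H(s)\ne H(s')$ almost surely, which proves (i).

For (ii) we use a covering argument of the kind found in Sauer et al. (1991). Fix $k$ and an integer

$$M>2\cdot3^Dk\log q/\log(1/\gamma).$$

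Suppose some $z$ on $k$ sheets has $M$ linearly independent ties $N(z_l,a_l)$. For some $R$, all the edits $a_l$ and all differences between $z_l$ and $z$ lie in the $k$ copies of $Q_R$. There are also $M$ patterns on which these vectors have a nonzero minor.

Fix $R$, the edits, the restrictions of the $z_l$ to the copies of $Q_R$, and the $M$ patterns. There are countably many choices, so it suffices to treat one. Implied constants below may depend on this choice and on $\sigma$.

The fixed data define integer vectors $N_1(z),\dots,N_M(z)$ for every background $z$. Let $Z$ be the set of backgrounds for which the chosen minor is nonzero. It does not depend on $\xi$. Put

$$F(z)=\Big(\sum_w\theta(w)N_l(z)(w)\Big)_{l\le M}.$$

We must show that almost surely $F$ has no zero on $Z$.

For $z\in Z$, the minor has absolute value at least one. Conditioning on all weights except the $M$ chosen ones shows that $F(z)$ has a density bounded uniformly in $z$. Thus $\mathbb P(\|F(z)\|\le t)=O(t^M)$.

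Partition $Z$ according to the tokens in the copies of $Q_{R+\ell}$. For $\ell>2R$ there are at most $q^{k3^D\ell^D}$ classes. Choose a representative of each. Within a class, each $N_l$ is constant on the patterns of side at most $\ell$, so $F$ varies by

$$O\Big(\sum_{j>\ell}(j+2R)^D\gamma^{j^D}\Big)=O(\gamma^{\ell^D/2}).$$

A zero on $Z$ therefore forces $\|F\|=O(\gamma^{\ell^D/2})$ at some representative. This has probability $O(q^{k3^D\ell^D}\gamma^{M\ell^D/2})$, which tends to zero as $\ell\to\infty$. ∎

## C Proof of Lemma 2

**Proof 5** Let $I=\{i:\|\partial_iF\|_2^2>\beta\}$, and let $h$ be $3F-1$ clipped to $[0,1]$. Then $\|h-F\|_2\le\sqrt\beta$ and $|\partial_ih|\le3|\partial_iF|$.

If $\partial_ih(s)\ne0$, then either $F(s)\in[1/6,5/6]$ or $|\partial_iF(s)|\ge1/6$. For $i\notin I$, this has probability at most $72\beta$. Hölder's inequality gives, for $1<p<2$,

$$\|\partial_ih\|_p\le3(72\beta)^{1/p-1/2}\|\partial_iF\|_2\qquad(i\notin I).\tag{8}$$

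Next we control derivatives under the semigroup. Write

$$\mathcal Lu(s)=\sum_j\sum_a r_{j,a}(s)\,[u(s\oplus a)-u(s)],$$

where $a$ ranges over the edits supported at $j$ and $r_{j,a}$ is the corresponding conditional probability. Direct subtraction gives

$$(\partial_i\mathcal L-\mathcal L\partial_i)u(s)=\sum_{j,a}\partial_ir_{j,a}(s)\,[u(s\oplus1_i\oplus a)-u(s\oplus1_i)].$$

Assumption 2 gives $|\partial_ir_{j,a}|\le K\gamma^{|i-j|/2}$. The bracket is a sum of at most $q$ values of $\partial_ju$, at configurations edited only at $i$ and $j$. Such edits change probabilities by a bounded factor. Hence, for $1\le p\le2$,

$$\|(\partial_i\mathcal L-\mathcal L\partial_i)u\|_p\le\sum_jG_{ij}\|\partial_ju\|_p,\qquad G_{ij}=K\gamma^{|i-j|/2}.$$

Fix $t\in(0,1]$. For $0\le x\le t$, put $p(x)=1+\exp(\kappa(x-t))$ and $y_i(x)=\|\partial_iP_xh\|_{p(x)}$, where $\kappa$ is the hypercontractive rate. Duhamel's formula reads

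$$\partial_iP_xh=P_x\partial_ih+\int_0^xP_{x-v}(\partial_i\mathcal L-\mathcal L\partial_i)P_vh\,dv.$$

With hypercontractivity, it yields $y(x)\le y(0)+\int_0^xGy(v)\,dv$ coordinatewise. Iterating gives $y(t)\le\exp(tG)y(0)$. The entries of $\exp(tG)$ are at most $\chi(i-j)$, where $\chi$ is the convolution exponential of $K\gamma^{|\cdot|/2}$ on $\mathbb Z^D$. This is a fixed summable function.

Let $I_R$ be the set of sites within distance $R$ of $I$. Split $y(0)$ into its parts on and off $I$. Young's inequality and (8) give

$$\Big(\sum_{i\notin I_R}\|\partial_iP_th\|_2^2\Big)^{1/2}\le3\sqrt\Lambda\Big((72\beta)^{1/p(0)-1/2}\sum_z\chi(z)+\sum_{|z|>R}\chi(z)\Big).$$

By (5), a constant times this quantity bounds $\|P_th-\mathbb E[P_th\mid\mathbf S_{I_R}]\|_2$. The spectral theorem also gives

$$\|h-P_th\|_2^2\le t\langle h,-\mathcal Lh\rangle\le Kt\Lambda.$$

Choose $t$ small, and then $\beta$ small and $R$ large. The required approximation is $\mathbb E[P_th\mid\mathbf S_{I_R}]$. ∎

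## D Proof of Proposition 1

**Proof 6** Suppose the claim fails for some $\Lambda,\alpha$. Take counterexamples $(U^\nu,V^\nu,\Phi^\nu,\Psi^\nu)$ on boxes $B_\nu$ with $\eta_\nu\to0$.

If one box occurs infinitely often, pass to a subsequence along which the joint laws and the maps converge. The limit satisfies $V=\Phi(U)$ and $U=\Psi(V)$, so $\Phi$ is a probability-preserving bijection of $\mathbb S$. Assumption 3(i) gives $V=U$. Then $\pi=\mathrm{id}$ works for large $\nu$, a contradiction. We may therefore assume that the side lengths tend to infinity.

***(1) Choosing the limit sites.*** Fix a nonprincipal ultrafilter and take all limits along it. Let $B^*$ be the ultraproduct of the boxes. Its points are sequences $i=(i_\nu)$, identified when they agree on a set in the ultrafilter. The Loeb measure on $B^*$ is a countably additive probability measure that gives the ultraproduct of sets $E_\nu\subseteq B_\nu$ the mass $\lim|E_\nu|/|B_\nu|$. A set is null exactly when it is contained in such ultraproducts of arbitrarily small mass (see Elek & Szegedy, 2012).

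Call a site *interior* if its distance to the boundary tends to infinity. Almost every site is interior. The group $\mathbb Z^D$ acts freely on the interior sites, and its orbits are sheets. Sites in different sheets have distance tending to infinity.

Take two copies of $B^*$, called inputs and outputs, to index $U$ and $V$. For an input $i$ and an output $j$, define

$$\operatorname{Inf}(i,j)=\lim\mathbb E\|\partial_{i_\nu}\Phi^\nu_{j_\nu}(U^\nu)\|^2.$$

By (1), $\sum_j\operatorname{Inf}(i,j)\le\Lambda$. Call an output $j$ *regular* if it is interior and

$$\lim\mathbb E\|\Phi^\nu_{j_\nu}(U^\nu)-V^\nu_{j_\nu}\|^2=0,\qquad\lim\sum_{i\in B_\nu}\mathbb E\|\partial_i\Phi^\nu_{j_\nu}(U^\nu)\|^2<\infty.$$

By (1), (2) and Markov's inequality, almost every output is regular. Draw an arrow from $j$ to each input $i$ with $\operatorname{Inf}(i,j)>0$. Define regular inputs and their arrows symmetrically, using $\Psi$. Also draw arrows from each interior site to all sites of its sheet. A regular site has countably many outgoing arrows.

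We claim that the set of sites with an arrow into a null set is null. For arrows within sheets, this follows from translation invariance and countable additivity. For the other arrows, fix $\beta>0$. By (1), at most $\Lambda|E_\nu|/\beta$ outputs receive influence greater than $\beta$ from some input in $E_\nu$, and symmetrically. Cover the null set by ultraproducts of arbitrarily small mass, and then take the union over $\beta=1,1/2,1/3,\dots$. This proves the claim.

By induction on path length, almost every input $i_0$ reaches only regular sites. Fix such an $i_0$. The inputs $J$ and outputs $J'$ that it reaches are countable unions of sheets.

***(2) The limit is an isomorphism.*** The limits of the finite-dimensional laws define a pair $(U,V)$ on $A^J\times A^{J'}$. Both components are Gibbs. Indeed, the finite-volume form of (7) passes to the limit for cylinder sets, since large cubes contribute uniformly little to $\Delta$.

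For $j\in J'$, apply Lemma 2 to each of the $q$ coordinates of $\Phi^\nu_{j_\nu}$. Regularity supplies its hypotheses for every required accuracy. The approximating function uses boundedly many sites. Each is at bounded distance from a site of influence greater than a fixed $\beta>0$, so its limit lies in $J$. Taking limits of these functions shows that $V_j$ can be approximated arbitrarily well by functions of finitely many coordinates of $U$.

Hence $V=\varphi(U)$ almost surely for a Borel map $\varphi$. Symmetrically, $U=\psi(V)$.

***(3) Finite edits are preserved.*** Fix $i\in J$ and $j\in J'$. Choose a function $F$ of finitely many inputs with $\|F-\varphi_j\|_2\le\beta$. By regularity, its finite-volume copy satisfies $\lim\|F-\Phi^\nu_{j_\nu}\|_2\le\beta$. The operator $\partial_i$ has $L^2$ norm at most $K$, both before and after the limit. So $\|\partial_i\varphi_j\|_2$ and $\operatorname{Inf}(i,j)^{1/2}$ are both within $K\beta$ of $\|\partial_iF\|_2$. Letting $\beta\to0$ and summing over $j$ gives

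$$2\sum_{j\in J'}\mathbb P\big(\varphi_j(U\oplus1_i)\ne\varphi_j(U)\big)=\sum_{j\in J'}\operatorname{Inf}(i,j)\le\Lambda.$$

Thus $\varphi(U\oplus1_i)$ almost surely differs from $\varphi(U)$ at finitely many sites. There are countably many edits, and each is a sum of edits $1_i$. By (G1), the same conclusion holds for all edits simultaneously. It also holds for $\psi$.

Discard the exceptional null sets, all their edits, and the corresponding preimages. We obtain sets $\Omega,\Omega'$ of full measure, closed under edits, between which $\varphi$ and $\psi$ are inverse bijections preserving finite differences.

***(4) Likelihood ratios are preserved.*** Fix edits $a,b$, and let $E$ be any Borel subset of $\{u\in\Omega:\varphi(u\oplus a)=\varphi(u)\oplus b\}$. Then $\varphi(E\oplus a)=\varphi(E)\oplus b$. Since $\varphi$ preserves measure, applying (7) on both sides gives

$$\mathbb E[\mathbf 1_E(U)\exp\Delta(U,a)]=\mathbb E[\mathbf 1_E(U)\exp\Delta(\varphi(U),b)].$$

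After discarding a further null set closed under edits, we therefore have, throughout $\Omega$,

$$\varphi(u\oplus a)=\varphi(u)\oplus b\quad\Longrightarrow\quad\Delta(u,a)=\Delta(\varphi(u),b).\tag{9}$$

***(5) The sheet of $i_0$ is copied.*** For each nonzero edit $b$ of $J'$, let

$$E_b=\{v\in\Omega':\psi(v\oplus b)=\psi(v)\oplus1_{i_0}\}.$$

These countably many sets cover $\Omega'$. Fix $b$ and a site $j$ in its support. Let $k-1$ be the number of sheets that this support meets. Implied constants in this step may depend on $b$. For $v\in E_b$, define

$$N^*(v)=N(v,b)-N(\psi(v),1_{i_0})=N(v,b)+N(\psi(v)\oplus1_{i_0},-1_{i_0}).$$

This is the count vector of a single edit on $k$ sheets: the $k-1$ output sheets and the sheet of $i_0$. By (9), that edit has log-likelihood ratio zero.

Let $Q=j+Q_r$, and consider all $v\in E_b$ with prescribed values outside $Q$. They differ from one another at finitely many sites, and so do their images under $\psi$. Their vectors $N^*(v)$ are therefore ties at one configuration. By Assumption 3(ii), at most $M_k$ of these vectors span them all.

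Each of these vectors has $O(|Q|)$ nonzero entries among the patterns of side $2r+1$. Hence a common set of $O(|Q|)$ patterns contains every such nonzero entry of every one of them. The configurations under consideration have distinct patterns $v_Q$, so only $O(|Q|)$ of them satisfy $N^*(v)(v_Q)\ne0$. By (G3),

$$\mathbb P\big(V\in E_b,\ N^*(V)(V_Q)\ne0\big)=O(|Q|\rho^{|Q|}).$$

This is summable in $r$. By Borel–Cantelli, almost surely on $E_b$ we have $N^*(V)(V_Q)=0$ for all large $r$.

The cube $Q$ itself contributes $-1$ to this entry, because $b$ changes site $j$. Some other term must therefore be positive. There are only two possibilities:

- $(V\oplus b)_{Q'}=V_Q$ for an output cube $Q'\ne Q$ meeting the support of $b$;
- $U_{Q'}=V_Q$ for an input cube $Q'$ containing $i_0$.

By (G4), the first has probability $O(|Q|\rho^{|Q|})$, so it occurs for only finitely many $r$. Thus, almost surely on $E_b$, for all large $r$ there is $i_r\in i_0+Q_r$ with

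$$U_{i_r+Q_r}=V_{j+Q_r}.$$

In particular, $U_{i_r+Q_r}=U_{i_{r+1}+Q_r}$, and both centers lie in $i_0+Q_{r+1}$. By (G4), the probability that any two distinct such centers carry equal patterns is at most $|Q_{r+1}|^2\rho^{|Q_r|}$. This is again summable, so $i_r$ is eventually constant. The sheet of $j$ therefore carries a translate of the configuration on the sheet of $i_0$.

Taking the union over $b$, almost surely there is a site $j^*\in J'$ with

$$V_{j^*+z}=U_{i_0+z}\qquad\text{for all }z\in\mathbb Z^D.$$

***(6) The location of the copy is deterministic.*** For $j\in J'$, let $F_j$ be the event that $V_{j+z}=U_{i_0+z}$ for all but finitely many $z$. By step (3), this event is invariant under edits of $U$. By (G2), it has probability zero or one. For $j\ne j'$, the event $F_j\cap F_{j'}$ is null, by (G4) applied to growing cubes whose distance from $j$, respectively $j'$, tends to infinity.

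Step (5) shows that the countably many events $F_j$ cover almost everything. Exactly one of them, say $F_{j_0}$, thus has probability one, and $j^*=j_0$ almost surely.

***(7) Returning to finite boxes.*** Fix $0<\beta<\min\{\alpha/4,(1-\rho)/2\}$. In the box $B_\nu$, link an input $i$ to an output $j$ if $\mathbb P(U^\nu_i\ne V^\nu_j)<\beta$. Distinct sites of one configuration differ with probability at least $1-\rho$, so the links form a partial bijection. Extend it to a permutation $\pi_\nu$.

Call $i$ *matched* if there is $j$ such that $i+z$ is linked to $j+z$ for $z=0$ and for every unit coordinate vector $z$. Matched sites are not seams. Steps (5) and (6) apply to almost every $i_0\in B^*$, so the ultraproduct of the sets of unmatched sites is null. Hence the fraction $\tau_\nu$ of unmatched sites has limit zero. Moreover,

$$\mathbb E\|V^\nu-\pi_\nu U^\nu\|^2\le2(\beta+\tau_\nu)|B_\nu|.$$

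For any $\nu$ with $\tau_\nu\le\alpha/4$, the permutation $\pi_\nu$ satisfies the conclusion. This contradicts the choice of the counterexamples. ∎

## E Proof of Proposition 2

**Proof 7** Take an optimal coupling of the two code laws. Given each code, sample a content value from its conditional law. This produces $U,V$, each with law $\mu_m$, such that $\mathbb E\|T_c(U)-T_{c'}(V)\|^2\le\delta n$. As in the error bound of Anonymous (2027), the Lipschitz decoder and Property 1 give

$$\mathbb E\|d(T_c(U),c')-f(V,c')\|^2\le2(L^2\delta+\epsilon)n.\tag{10}$$

By Assumption 1 and Kirszbraun's theorem, the map $f(s,b)\mapsto s$ extends to an $L$-Lipschitz map $h_b$ on the whole observation space. Clip its coordinates to $[0,1]$ and define

$$\Phi(s)=h_{c'}(d(T_c(s),c')),\qquad\Psi(s)=h_c(d(T_{c'}(s),c)).$$

Both maps are $L^4$-Lipschitz, so (1) holds with $\Lambda=2L^8$. By (10) and its counterpart with the styles exchanged, the left side of (2) is at most $4L^2(L^2\delta+\epsilon)n$. For every permutation $\pi$, (10) and Assumption 1 also give

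$$\operatorname{err}(\pi)\le4(L^2\delta+\epsilon)+\frac{2L^2}{n}\,\mathbb E\|V-\pi U\|^2.\tag{11}$$

Apply Proposition 1 with accuracy $\alpha/(4L^2)$, and let $\eta$ be the resulting constant. Choose $t$ with $4L^4t\le\eta$ and $4L^2t\le\alpha/2$. The permutation given by that proposition has at most $\alpha n$ seams, and (11) gives $\operatorname{err}(\pi)\le\alpha$. ∎

## F Proof of Proposition 4

**Proof 8** ***(1)*** Put $\beta=\frac14\log(1/\rho)$. Partition the range of $H$ into intervals of length $\exp(-\beta n)$. This divides $\mathbb S$ into at most $Kn\exp(\beta n)$ classes. Every point has mass at most $\rho^n$, so the classes with fewer than $\exp(2\beta n)$ points have total mass tending to zero. Call the remaining classes large.

Choose $\tau>0$ so that Hamming balls of radius $\tau n$ have at most $\exp(\beta n)$ points. Let $\varphi$ permute each class uniformly at random. Fix $\pi$ and a large class of size $M$. The probability that at least a quarter of its points $s$ have $\varphi(s)$ within Hamming distance $\tau n$ of $\pi s$ is at most

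$$2^M\big(2\exp(\beta n)/M\big)^{M/4}\le2^{-M}$$

for large $n$. Since $M\ge\exp(2\beta n)$, a union bound over the classes and the $n!$ permutations gives a choice of $\varphi$ for which this never happens.

Probabilities within a class differ by a factor of at most $1+2\exp(-\beta n)$. Hence, for every $\pi$, the configurations $\varphi(\mathbf S)$ and $\pi\mathbf S$ differ at more than $\tau n$ sites with probability at least $1/2$. This gives $\operatorname{err}(\pi)\ge\tau$ in (3). The same ratio bound shows that the code laws are within $2\exp(-\beta n)$ in total variation. The squared diameter of $\mathbb S$ is $2n$, so $\delta\le4\exp(-\beta n)$.

***(2)*** Let $\varphi$ shift the sites cyclically by one along the first axis. It is an isometry. Only cubes touching the two end faces contribute to $H\circ\varphi-H$, so $|H\circ\varphi-H|\le Kn/m$. Thus $\mathrm{KL}(\varphi_\#\mu_m\|\mu_m)\le Kn/m$, and (6) gives $\delta\le K/\sqrt m$. No site is fixed, so $\operatorname{err}(\mathrm{id})\ge2(1-\rho)$. ∎

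## G Limitations

The modulus $\omega$ comes from a compactness argument, and no rate is proved. It depends on the content law. The results concern population losses and do not address sample complexity or optimization. For images, Assumption 2 requires weak interactions that decay exponentially in the area of a pattern. Finally, Assumption 3(ii) is generic and sufficient, but we have not shown that it is necessary or verified it for particular finite-parameter families such as hidden Markov models.
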